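# Extreme points of the Clarke and Goldstein derivatives of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the extreme points of Clarke's generalized Jacobian for the solution operator of the obstacle problem, and those of its Goldstein enlargements. In dimension $d\ge2$, the solution operator of a relaxed Dirichlet problem is never an average of other such operators. Hence the extreme points of Clarke's Jacobian are exactly the elements of the strong-weak generalized derivative. A relaxed Dirichlet operator lies in the enlargement of radius $r$ if and only if an explicit difference of two minimal energies is at most $r^2$, and it is then an extreme point. Applications concern averaged derivatives, penalization and stationarity conditions.

**MSC:** 49J52, 47J20, 49J45, 46A55

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open and bounded, and let $\psi:\Omega\to[-\infty,\infty)$ be quasi upper-semicontinuous. For a load $u\in H^{-1}(\Omega)$, the obstacle problem is
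$$
\text{Minimize}\quad J_u(v):=\int_\Omega|\nabla v|^2\,dx-2\langle u,v\rangle\quad\text{over}\quad K:=\{v\in H_0^1(\Omega): v\ge\psi\text{ q.e.}\}.
$$
Our only assumption is that $K$ is nonempty. We write $S(u)$ for the solution and $D_S$ for the set of loads at which $S$ is Gâteaux differentiable.

The limits of $S'(u_n)$ along sequences $D_S\ni u_n\to u$ were studied in [Rauls, Wachsmuth 2018], cited below as [RW]. In the strong operator topology they form a set $\partial_B^{ss}S(u)$ of solution operators of Dirichlet problems on quasi-open sets. In the weak operator topology (WOT) they form a larger set $\partial_B^{sw}S(u)$. Its elements are solution operators $L_\mu$ of relaxed Dirichlet problems $-\Delta y+\mu y=f$ with capacitary measures $\mu$.

Nonsmooth optimization mostly works with convex hulls of such limits. For $r\ge0$ we therefore set
$$
\partial_rS(u):=\bigcap_{s>r}\overline{\operatorname{conv}}^{\,\mathrm{WOT}}\{S'(\tilde u):\tilde u\in D_S,\ \|\tilde u-u\|_{H^{-1}(\Omega)}<s\}.
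$$
Then $\partial_CS(u):=\partial_0S(u)$ is the generalized Jacobian of [Clarke 1983; Thibault 1982]. For $r>0$ we obtain the enlargement of [Goldstein 1977], which underlies gradient sampling methods. These sets are convex and WOT-compact, so they are determined by their extreme points. Which operators are these?

One might expect that relaxation is a form of convexification, with Dirichlet problems as the extreme points and relaxed problems as their mixtures. This is what happens for weak limits of characteristic functions. It also happens for every finite element discretization of the obstacle problem. Moreover, the torsion functions $L_\mu1$ form a convex set [Dal Maso, Garroni 1994].

We prove the opposite. No $L_\mu$ is a nontrivial mixture of relaxed Dirichlet operators, finite or infinite. Consequently,
$$
\operatorname{ext}\partial_CS(u)=\partial_B^{sw}S(u).\tag{1.1}
$$
For a positive radius, the answer involves the two energies
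$$
m^+(u,\mu):=\inf_{v\in K}\Big\{J_u(v)+\int_\Omega(v-\psi)^2d\mu\Big\},\qquad
m^-(u,\mu):=\inf_{v\in H_0^1(\Omega)}\Big\{J_u(v)+\int_\Omega((\psi-v)^+)^2d\mu\Big\}.
$$
In the first problem, springs of stiffness $\mu$ pull the membrane onto a rigid obstacle. In the second, the obstacle is soft and has stiffness $\mu$. We show that, for every $r\ge0$,
$$
\operatorname{ext}\partial_rS(u)=\{L_\mu: m^+(u,\mu)-m^-(u,\mu)\le r^2\}.\tag{1.2}
$$
In fact, $m^+-m^-$ is exactly the squared distance by which the load must be moved before the derivatives of $S$ can approximate $L_\mu$.

The closest earlier work is [RW], which followed the treatment of a nonsmooth semilinear equation in [Christof et al. 2018]. It characterizes $\partial_B^{ss}S(u)$ in general, and $\partial_B^{sw}S(u)$ for regular obstacles and continuous states. Generalized derivatives for two obstacles are constructed in [Rauls, Ulbrich 2020]. The map $\partial_B^{sw}S$ is a Newton derivative for loads in Lebesgue spaces [Christof, Wachsmuth 2023]. Under the regularity assumptions of [RW], it contains the limits of derivatives of penalized problems [Alphonse, Wachsmuth 2024]. All these results concern radius zero. To our knowledge, neither the extreme points nor the case $r>0$ have been determined before. The sources of individual techniques are named where we use them.

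Section 2 fixes the notation and lists the results that we quote. Averages of relaxed Dirichlet operators are treated in Section 3. In Section 4 we construct contact sets with a prescribed limit, and Section 5 contains the proofs of (1.1) and (1.2). Penalization and stationarity conditions are discussed in Section 6.

## 2 Notation and known results

We abbreviate $V:=H_0^1(\Omega)$ and $V^*:=H^{-1}(\Omega)$, with nonnegative cones $V_+$ and $V_+^*$. Both the norm $\|\nabla v\|_{L^2}$ and its dual norm are written $\|\cdot\|$, so that $L_0:=(-\Delta)^{-1}$ is an isometry. We put $v^\pm:=\max(\pm v,0)$ and recall that $v\mapsto v^+$ is weakly sequentially continuous on $V$. Elements of $V$ are identified with quasi-continuous representatives. All functions and sets are taken to be Borel, and pointwise relations are understood quasi-everywhere.

### 2.1 Capacity and measures of finite energy

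For the following facts see, e.g., [Fukushima et al. 2011]. Each $\sigma\in V_+^*$ is a Radon measure that vanishes on sets of capacity zero, and $\langle\sigma,v\rangle=\int v\,d\sigma$. If $G\ge0$ is the Green function of $\Omega$, then $\|\sigma\|^2=\iint G\,d\sigma\,d\sigma$. For Borel sets $B$,
$$
\sigma(B)\le\|\sigma\|\operatorname{cap}(B)^{1/2},\qquad\|\sigma|_B\|^2\le\int_BL_0\sigma\,d\sigma.\tag{2.1}
$$
Since $d\ge2$, points have capacity zero. Thus $\sigma$ has no atoms, the diagonal is a null set for $\sigma\otimes\sigma$, and
$$
\omega_\sigma(\delta):=\iint_{|x-x'|\le\delta}G(x,x')\,d\sigma(x)\,d\sigma(x')\to0\qquad\text{as }\delta\to0.\tag{2.2}
$$

The capacity of a Borel set is the supremum of the capacities of its compact subsets. A compact set $E\subset\Omega$ has a capacitary potential $p_E\in V$ with $0\le p_E\le1$ and $p_E=1$ on $E$. The measure $-\Delta p_E\in V_+^*$ is concentrated on $E$ and has mass $\|p_E\|^2=\operatorname{cap}(E)$.

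### 2.2 Capacitary measures

Let $\mathcal M_0$ be the set of Borel measures with values in $[0,\infty]$ that vanish on sets of capacity zero and are outer regular with respect to quasi-open sets. It contains $V_+^*$. For quasi-closed $E$ it also contains $\infty_E$, which is $+\infty$ on sets meeting $E$ in positive capacity and zero otherwise.

For $\mu\in\mathcal M_0$ put $F_\mu(v):=\|v\|^2+\int v^2d\mu$, extended by $+\infty$ to $L^2(\Omega)$. For $f\in V^*$, the minimizer of $F_\mu-2\langle f,\cdot\rangle$ on $V$ is $L_\mu f$. The operator $L_\mu:V^*\to V$ is self-adjoint and has norm at most one. We set $w_\mu:=L_\mu1$, and we write $\mu_n\xrightarrow{\gamma}\mu$ if $L_{\mu_n}\to L_\mu$ in the WOT.

We use the following results of [Dal Maso, Mosco 1987], [Dal Maso, Garroni 1994] and [RW, Section 3].

- **(F1)** With $\gamma$-convergence, $\mathcal M_0$ is a compact metrizable space. This convergence is equivalent to the $\Gamma$-convergence of $F_{\mu_n}$ to $F_\mu$ in $L^2(\Omega)$. The function $w_\mu\ge0$ determines $\mu$.
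- **(F2)** If $\operatorname{cap}(B\cap\{w_\mu=0\})>0$, then $\mu(B)=\infty$.
- **(F3)** If $E$ is quasi-closed, then $\{w_{\infty_E}>0\}=\Omega\setminus E$.
- **(F4)** We have $1+\Delta w_\mu\in V_+^*$. The measures $\mu_k:=(w_\mu+w_0/k)^{-1}(1+\Delta w_\mu)$ satisfy $\mu_k\le\mu$ and $\mu_k\xrightarrow{\gamma}\mu$, see the proof of [RW, Lemma 3.10].

Suppose that $\infty_{E_n}\xrightarrow{\gamma}\mu$ and $v\in V\cap L^2_\mu$. By (F1), there is a *recovery sequence*
$$
v_n\rightharpoonup v\text{ in }V,\qquad v_n=0\text{ on }E_n,\qquad\limsup_n\|v_n-v\|^2\le\int v^2d\mu.\tag{2.3}
$$
If $v\ge0$, we may replace $v_n$ by $v_n^+$.

We also need three standard approximation properties.

**Lemma 2.1.**

(i) Every quasi lower-semicontinuous $g:\Omega\to[0,\infty]$ is the pointwise limit of an increasing sequence in $V_+$.

(ii) Every $\mu\in\mathcal M_0$ is the $\gamma$-limit of finite measures $\sigma_j\in V_+^*$ with $\sigma_j\le\mu$.

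(iii) Norm convergence in $V_+^*$ implies $\gamma$-convergence.

*Proof.* (i) Let $\{q_i\}$ enumerate the positive rationals. By (F3), $\{g>q_i\}=\{v_i>0\}$ for some $v_i\in V_+$. Take the sequence $\max_{i\le k}\min(q_i,kv_i)$.

(ii) The function $w_0$ is continuous and positive in $\Omega$. Hence the restrictions of the measure $\mu_k$ in (F4) to compact sets are finite and lie in $V_+^*$. Along an exhaustion of $\Omega$, the associated lower semicontinuous functionals increase to $F_{\mu_k}$, so they $\Gamma$-converge to it. Now choose a diagonal sequence.

(iii) Let $\sigma_n\to\sigma$ in $V_+^*$ and $v_n\rightharpoonup v$ in $V$. For $c>0$ we have $\min(v_n^2,c)\rightharpoonup\min(v^2,c)$ in $V$. Pairing with $\sigma_n$ and then letting $c\to\infty$ gives the $\Gamma$-liminf inequality. For bounded $v\in V$ we have $v^2\in V$, so $F_{\sigma_n}(v)\to F_\sigma(v)$. The $\Gamma$-limsup inequality follows by truncation. ∎

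### 2.3 The obstacle problem

The operator $S$ is Lipschitz continuous with constant one. We have $y=S(u)$ if and only if $y\in K$ and the multiplier $\xi:=-\Delta y-u$ lies in $V_+^*$ and is concentrated on $\{y=\psi\}$. The active set is $A(u):=\{y=\psi\}$. The strictly active set $A_s(u)\subset A(u)$ is the smallest quasi-closed set on which $\xi$ is concentrated. We quote three results from [RW].

- **(F5)** We have $u\in D_S$ if and only if $A_s(u)=A(u)$. In this case $S'(u)=L_{\infty_{A(u)}}$ (Lemma 2.6).
- **(F6)** If $E$ is quasi-closed and $A_s(u)\subset E\subset A(u)$, then $u$ is a norm limit of points $\tilde u\in D_S$ with $S'(\tilde u)=L_{\infty_E}$ (proof of Theorem 4.3).
- **(F7)** Every element of $\partial_B^{sw}S(u)$ is of the form $L_\mu$ with $\mu(\Omega\setminus A(u))=0$ and $\mu\ge\infty_{A_s(u)}$ (Lemmas 5.1 and 5.2).

## 3 Averages of relaxed Dirichlet operators

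For a Borel probability measure $P$ on $\mathcal M_0$, define the averaged operator $L_P$ by
$$
\langle h,L_Pf\rangle:=\int_{\mathcal M_0}\langle h,L_\nu f\rangle\,dP(\nu),\qquad f,h\in V^*.
$$
The integrand is continuous in $\nu$. Hence $P\mapsto L_P$ is continuous from the weak topology of probability measures to the WOT.

Although $L_\nu$ depends nonlinearly on $\nu$, the measure can be recovered as a limit of *affine* functions of the operator. For $\phi\in V$ we set
$$
Q_\nu(\phi):=\|\phi\|^2-\langle\Delta\phi,L_\nu\Delta\phi\rangle=\min_{z\in V}\Big\{\|\phi-z\|^2+\int z^2d\nu\Big\}.
$$
The first expression is affine in $L_\nu$. The second shows that $Q_\nu$ increases with $\nu$ and that
$$
0\le Q_\nu(\phi)\le\int\phi^2d\nu.\tag{3.1}
$$
For each $k\in\mathbb N$, fix finitely many nonnegative functions $\chi_{k,i}\in C_c^\infty(\mathbb R^d)$, with supports of diameter at most $1/k$, such that $\sum_i\chi_{k,i}^2=1$ on $\Omega$.

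The next lemma is a variant of the reconstruction of a measure from its local capacities in [Dal Maso 1987]. We localize the test function instead of the measure, because this preserves the affine dependence on $L_\nu$.

**Lemma 3.1.** For every $\nu\in\mathcal M_0$ and every bounded $v\in V$,
$$
\lim_{k\to\infty}\sum_iQ_\nu(\chi_{k,i}v)=\int v^2d\nu\in[0,\infty].
$$

*Proof.* By (3.1), each sum is at most $\int v^2d\nu$. For the lower bound, let $\sigma\in V_+^*$ be finite with $\sigma\le\nu$. Put $\phi:=\chi_{k,i}v$. For $z\in V$ and $e:=\phi-z$ we have $z^2\ge\phi^2-2\phi e$. Therefore,
$$
\|\phi-z\|^2+\int z^2d\nu\ \ge\ \int\phi^2d\sigma+\|e\|^2-2\langle\phi\sigma,e\rangle\ \ge\ \int\phi^2d\sigma-\|v\|_{L^\infty}^2\|\chi_{k,i}\sigma\|^2.
$$
On $\Omega\times\Omega$, the kernel $\sum_i\chi_{k,i}(x)\chi_{k,i}(x')$ is at most one, and it vanishes for $|x-x'|>1/k$. Thus $\sum_i\|\chi_{k,i}\sigma\|^2\le\omega_\sigma(1/k)$, and (2.2) gives
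$$
\liminf_k\sum_iQ_\nu(\chi_{k,i}v)\ge\int v^2d\sigma.
$$
We apply this to the measures $\sigma_j\xrightarrow{\gamma}\nu$ of Lemma 2.1(ii). The $\Gamma$-liminf inequality for the constant sequence $v$ gives $\liminf_j\int v^2d\sigma_j\ge\int v^2d\nu$. ∎

We can now compare an average with a single relaxed Dirichlet operator.

**Theorem 3.2.** Let $P$ be a probability measure on $\mathcal M_0$ and let $\mu\in\mathcal M_0$. The following are equivalent.

(i) $\langle f,L_\mu f\rangle\le\langle f,L_Pf\rangle$ for all $f\in V^*$.

(ii) $\int_{\mathcal M_0}\int_\Omega v^2\,d\nu\,dP(\nu)\le\int_\Omega v^2d\mu$ for all $v\in V$.

(iii) $\int_{\mathcal M_0}\|L_\nu f-L_\mu f\|^2\,dP(\nu)\le\langle f,(L_P-L_\mu)f\rangle$ for all $f\in V^*$.

In particular, $L_P=L_\mu$ holds only if $P$ is the Dirac measure at $\mu$.

*Proof.* The integrands in (ii) and (iii) are lower semicontinuous in $\nu$, hence measurable.

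Assume (i). Then $\int Q_\nu(\phi)\,dP(\nu)\le Q_\mu(\phi)\le\int\phi^2d\mu$ for all $\phi\in V$. For bounded $v$, we insert $\phi=\chi_{k,i}v$ and sum over $i$. Lemma 3.1 and Fatou's lemma give (ii). General $v$ are treated by truncation and monotone convergence.

Assume (ii) and put $v:=L_\mu f$. Then $v\in L^2_\nu$ for $P$-almost every $\nu$. For such $\nu$, the equation for $L_\nu f$ gives
$$
\|v-L_\nu f\|^2\le F_\nu(v-L_\nu f)=F_\nu(v)-2\langle f,v\rangle+\langle f,L_\nu f\rangle.
$$
We integrate and use $\int F_\nu(v)\,dP(\nu)\le F_\mu(v)=\langle f,v\rangle$. This proves (iii), which clearly implies (i).

Finally, if $L_P=L_\mu$, then (iii) with $f=1$ shows $w_\nu=w_\mu$ for $P$-almost every $\nu$. By (F1), $\nu=\mu$ almost surely. ∎

The restriction $d\ge2$ is essential. If $d=1$, $a\in\Omega$ and $c>0$, the formula for a rank-one perturbation yields
$$
L_{c\delta_a}=(1-t)L_0+tL_{\infty_{\{a\}}},\qquad t=\frac{c\,G(a,a)}{1+c\,G(a,a)}.
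$$
The same formula can be applied node by node to a finite element stiffness matrix plus a nonnegative diagonal matrix. It expresses the inverse as a convex combination of discrete Dirichlet solution operators. Thus Theorem 3.2 has no discrete counterpart.

By compactness, the theorem also controls approximate averages.

**Corollary 3.3.** If $L_{P_n}\to L_\mu$ in the WOT, then $P_n$ converges weakly to the Dirac measure at $\mu$. In particular,
$$
\int_{\mathcal M_0}\|L_\nu f-L_\mu f\|_{L^2}^2\,dP_n(\nu)\to0\qquad\text{for all }f\in V^*.
$$

*Proof.* The probability measures on $\mathcal M_0$ form a compact metrizable space. Every cluster point $P$ satisfies $L_P=L_\mu$, so Theorem 3.2 identifies it. The displayed integrand is bounded and continuous in $\nu$. ∎

For example, averages of sampled derivatives of $S$ can converge to an element of $\partial_B^{sw}S(u)$ only if the samples converge to it in probability. Likewise, if the *expected* solution operators of randomly perforated domains converge to some $L_\mu$, then homogenization takes place in probability. No independence or stationarity is needed.

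## 4 Contact sets with a prescribed limit

For positive radii we must know how much energy is needed to produce contact sets with a given $\gamma$-limit. We begin with lower bounds for states and multipliers.

**Lemma 4.1.** Let $E_n$ be quasi-closed with $\infty_{E_n}\xrightarrow{\gamma}\mu$.

(i) Let $g\ge0$ be quasi lower-semicontinuous. Let $z_n\rightharpoonup0$ in $V$ with $z_n\ge g$ on $E_n$. Then every $\phi\in V$ with $0\le\phi\le g$ satisfies
$$
\int\phi^2d\mu\le\liminf_n\big(\|z_n\|^2-\|(z_n-\phi)^+\|^2\big).
$$
In particular, $\int g^2d\mu\le\liminf_n\|z_n\|^2$.

(ii) Let $\xi_n\in V_+^*$ be concentrated on $E_n$, and let $\xi_n\rightharpoonup\xi$ in $V^*$. Then $\xi=\kappa\mu$ on $\{w_\mu>0\}$ for a function $\kappa$ with
$$
\int\kappa^2d\mu\le\liminf_n\|\xi_n-\xi\|^2.
$$

*Proof.* (i) The functions $v_n:=(\phi-z_n)^+$ vanish on $E_n$ and converge weakly to $\phi$. Moreover,
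$$
\|v_n\|^2=\|\phi-z_n\|^2-\|(z_n-\phi)^+\|^2=\|\phi\|^2+\|z_n\|^2-\|(z_n-\phi)^+\|^2+o(1).
$$
The first claim is thus the inequality $F_\mu(\phi)\le\liminf_n\|v_n\|^2$. The second follows from Lemma 2.1(i).

(ii) Let $v\in V\cap L^2_\mu$ and take $v_n$ as in (2.3). Then
$$
0=\langle\xi_n,v_n\rangle=\langle\xi,v\rangle+\langle\xi_n-\xi,v_n-v\rangle+o(1).
$$
Hence $|\langle\xi,v\rangle|\le\ell\,\|v\|_{L^2_\mu}$ with $\ell:=\liminf_n\|\xi_n-\xi\|$. So there is $\kappa\in L^2_\mu$ of norm at most $\ell$ such that $\int v\,d\xi=\int v\kappa\,d\mu$ for all these $v$. Taking $v=\varphi w_\mu$ with $\varphi\in C_c^\infty(\Omega)$, we see that the finite measures $w_\mu\xi$ and $w_\mu\kappa\mu$ coincide. ∎

The classical constructions of [Cioranescu, Murat 1997; Dal Maso, Malusa 1995] approximate a measure by small balls. A rough obstacle may not admit contact on any ball, so we need holes inside a given set. We choose them at random, in the spirit of [Papanicolaou, Varadhan 1980], and use Maurey's sampling argument [Pisier 1981].

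**Lemma 4.2.** Let $\mu\in\mathcal M_0$ be concentrated on a Borel set $Z\subset\Omega$. Then there are compact sets $E_N\subset Z$ with $\infty_{E_N}\xrightarrow{\gamma}\mu$.

*Proof.* The case $\mu=0$ is trivial. By Lemma 2.1(ii) and a diagonal argument, we may assume $\mu\in V_+^*$ and $0<M:=\mu(\Omega)<\infty$. Let $\mathcal E_N$ be the family of compact sets $E\subset Z$ with
$$
M/N\le\operatorname{cap}(E)\le M/N+N^{-2}.
$$
For $E\in\mathcal E_N$, the measure $\alpha_E:=-M\Delta p_E/\operatorname{cap}(E)$ has mass $M$.

Every Borel set $B\subset Z$ with $\operatorname{cap}(B)>M/N$ contains a member of $\mathcal E_N$. Indeed, take a compact subset of capacity larger than $M/N$ and cover it by finitely many closed balls of capacity less than $N^{-2}$. Add the resulting pieces one at a time until the capacity reaches $M/N$, and use subadditivity.

*Step 1: the distance in $V^*$ from $\mu$ to $\operatorname{conv}\{\alpha_E:E\in\mathcal E_N\}$ tends to zero.* Fix $\varepsilon\in(0,1)$. For $v\in V$ with $\|v\|\le1$, put $a:=(\langle\mu,v\rangle+\varepsilon)/M$ and $B:=Z\cap\{v<a\}$. Then
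$$
\varepsilon=\int(a-v)\,d\mu\le\int_B(a-v)\,d\mu\le\frac{\|\mu\|+1}{M}\,\mu(B)+\|\mu|_B\|.
$$
By (2.1) and the absolute continuity of the integral, $\operatorname{cap}(B)>\delta$ for some $\delta>0$ independent of $v$. If $N>M/\delta$, then $B$ contains a set $E\in\mathcal E_N$, and
$$
\langle\alpha_E,v\rangle\le Ma=\langle\mu,v\rangle+\varepsilon.
$$
By the separation theorem, the distance is at most $\varepsilon$.

*Step 2: sampling.* We have $\|p_E\|_{L^1}=\langle-\Delta p_E,w_0\rangle\le\|w_0\|_{L^\infty}\operatorname{cap}(E)$. Nash's inequality $\|p\|_{L^2}^{2+4/d}\le C\|p\|^2\|p\|_{L^1}^{4/d}$ therefore gives
$$
\|p_E\|_{L^2}^2\le C\operatorname{cap}(E)^{1+2\theta},\qquad\theta:=1/(d+2).\tag{4.1}
$$
Equip $V^*$ with the Hilbert norm $|\eta|_N^2:=\|\eta\|^2+N^\theta\|L_0\eta\|_{L^2}^2$. By (4.1),
$$
|\alpha_E|_N^2\le N(M+CN^{-\theta})\qquad\text{for }E\in\mathcal E_N,
$$
where $C$ does not depend on $N$.

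Step 1 provides convex combinations $\beta_N$ of the measures $\alpha_E$, $E\in\mathcal E_N$, with $\beta_N\to\mu$. Draw $E^1,\dots,E^N$ independently according to the weights of $\beta_N$, and put $\eta_N:=N^{-1}\sum_j\alpha_{E^j}$. By independence, the expectation of $|\eta_N-\beta_N|_N^2$ is at most $M+CN^{-\theta}$. Fix an outcome that satisfies this bound, and let $E_N:=\bigcup_jE^j$. Then $\eta_N$ is concentrated on $E_N$, and
$$
\eta_N\rightharpoonup\mu,\qquad\limsup_N\|\eta_N-\mu\|^2\le M.
$$
The function $z_N:=\max_jp_{E^j}$ equals one on $E_N$. It satisfies $\|z_N\|^2\le\sum_j\operatorname{cap}(E^j)\le M+1/N$, and (4.1) gives $\|z_N\|_{L^2}^2\le CN^{-2\theta}$. Thus $z_N\rightharpoonup0$.

*Step 3: identification of the limit.* Let $\nu$ be a $\gamma$-cluster point of $\infty_{E_N}$. Lemma 4.1(i) with $g=1$ gives $\nu(\Omega)\le M$. Hence $w_\nu>0$ by (F2). Lemma 4.1(ii) now gives $\mu=\kappa\nu$ with $\int\kappa^2d\nu\le M$. Consequently,
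$$
\int(\kappa-1)^2d\nu\le M-2M+M=0.
$$
So $\nu=\mu$, and the claim follows from the compactness of $\mathcal M_0$. ∎

Next, we show that the bound in Lemma 4.1(i) is attained by feasible states.

**Lemma 4.3.** Let $y\in K$ and $\mu\in\mathcal M_0$ satisfy $b:=\int(y-\psi)^2d\mu<\infty$. Then there are compact sets $E_n$ and functions $y_n\in K$ such that
$$
y_n=\psi\text{ on }E_n,\qquad\infty_{E_n}\xrightarrow{\gamma}\mu,\qquad y_n\rightharpoonup y,\qquad\limsup_n\|y_n-y\|^2\le b.
$$

*Proof.* Put $g:=y-\psi$. Keeping $y$ and $b$ fixed, let $\mathcal A\subset\mathcal M_0$ be the set of limit measures for which such sequences exist. On bounded subsets of $V$, weak convergence is equivalent to convergence in $L^2(\Omega)$. A diagonal argument therefore shows that $\mathcal A$ is closed. By Lemma 2.1(ii), it suffices to prove $\sigma\in\mathcal A$ for finite $\sigma\in V_+^*$ with $\int g^2d\sigma\le b$.

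We first move $\sigma$ to a set on which the obstacle can be touched. For $t>0$ let
$$
\phi:=y-S(-\Delta y-t\sigma),\qquad\sigma_t:=\sigma+t^{-1}\Delta\phi.
$$
Then $\phi\le g$, and $t\sigma_t$ is the multiplier of this obstacle problem. Thus $\sigma_t\in V_+^*$ is concentrated on $Z:=\{\phi=g\}$. From
$$
0=\langle\sigma_t,\phi^-\rangle=\langle\sigma,\phi^-\rangle+t^{-1}\|\phi^-\|^2
$$
we get $\phi\ge0$. From $\langle\sigma_t,\phi\rangle\ge0$ we get $\|\phi\|^2\le t\int g\,d\sigma$. Hence $\|\sigma_t-\sigma\|=\|\phi\|/t\to0$ as $t\to\infty$. By Lemma 2.1(iii), it remains to prove $\sigma_t\in\mathcal A$.

For $c>0$ we have $\langle\Delta\phi,\min(\phi^2,c)\rangle\le0$. Letting $c\to\infty$ yields
$$
\int\phi^2d\sigma_t\le\int\phi^2d\sigma\le b.
$$
Lemma 4.2 gives compact sets $E_n\subset Z$ with $\infty_{E_n}\xrightarrow{\gamma}\sigma_t$. Let $\phi_n\ge0$ be a recovery sequence for $\phi$ as in (2.3). Then $y_n:=y-\phi+\phi_n$ has the required properties. ∎

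## 5 The extreme points

For $u\in V^*$ and $\mu\in\mathcal M_0$ we define
$$
\rho(u,\mu):=\inf\Big\{\liminf_n\|u_n-u\|:\ u_n\in D_S,\ S'(u_n)\to L_\mu\text{ in the WOT}\Big\},
$$
where $\inf\emptyset=\infty$. The loads $u_n$ need not converge to $u$ in any topology.

We first consider a fixed quasi-closed set $E$. Let $S_E$ be the solution operator for the obstacle that equals $\psi$ on $E$ and $-\infty$ elsewhere. This obstacle is again quasi upper-semicontinuous. Since $J_u(S_E(u))\le J_u(S(u))$, the norm of $S_E(u)$ is bounded independently of $E$.

**Lemma 5.1.** Let $y\in K$ satisfy $y=\psi$ on $E$, and put $v:=S_E(u)$.

(i) If $y=S(\tilde u)$ and $E=A(\tilde u)$, then $\|\tilde u-u\|^2\ge J_u(y)-J_u(v)$.

(ii) For each $\varepsilon>0$ there is $\tilde u\in D_S$ with $S'(\tilde u)=L_{\infty_E}$ and $\|\tilde u-u\|^2\le J_u(y)-J_u(v)+\varepsilon$.

*Proof.* The multiplier $\xi:=-\Delta v-u$ is concentrated on $E\cap\{v=\psi\}$, where $y=v$. Therefore,
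$$
J_u(y)-J_u(v)=\|y-v\|^2+2\langle\xi,y-v\rangle=\|y-v\|^2.
$$
In case (i), the complementarity conditions show that $y=S_E(\tilde u)$. Hence $\|y-v\|\le\|\tilde u-u\|$.

For (ii), put $\hat u:=-\Delta y-\xi$. Then $S(\hat u)=y$ and $A_s(\hat u)\subset E\subset A(\hat u)$. Moreover, $\|\hat u-u\|=\|y-v\|$. Now apply (F6) at $\hat u$. ∎

The results of Section 4 allow us to pass from sets to measures.

**Theorem 5.2.** For all $u\in V^*$ and $\mu\in\mathcal M_0$,
$$
\rho(u,\mu)^2=m^+(u,\mu)-m^-(u,\mu)\in[0,\infty].
$$

*Proof.* We drop the arguments $u$ and $\mu$. Note that $-\|u\|^2\le m^-\le J(S(u))\le m^+$.

"$\ge$": Let $u_n\in D_S$ satisfy $S'(u_n)\to L_\mu$ and $\|u_n-u\|\to\ell<\infty$. Put
$$
E_n:=A(u_n),\qquad y_n:=S(u_n),\qquad v_n:=S_{E_n}(u),\qquad\xi_n:=-\Delta v_n-u.
$$
By (F5), $\infty_{E_n}\xrightarrow{\gamma}\mu$. Along a subsequence, $y_n\rightharpoonup y\in K$, $v_n\rightharpoonup\bar v$ and $\xi_n\rightharpoonup\xi:=-\Delta\bar v-u$. On $E_n$ we have $y-y_n=g:=y-\psi$. Since $J(y_n)=J(y)+\|y_n-y\|^2+o(1)$, Lemma 4.1(i) gives
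$$
\liminf_nJ(y_n)\ge J(y)+\int g^2d\mu\ge m^+.\tag{5.1}
$$

Next, let $v\in V$ be such that $q:=(\psi-v)^+\in L^2_\mu$. As $\xi_n$ is concentrated on $E_n\cap\{v_n=\psi\}$,
$$
J(v)-J(v_n)=\|v-v_n\|^2+2\int(v-\psi)\,d\xi_n.
$$
With $\kappa$ from Lemma 4.1(ii), the first term satisfies
$$
\liminf_n\|v-v_n\|^2\ge\liminf_n\|\bar v-v_n\|^2=\liminf_n\|\xi-\xi_n\|^2\ge\int\kappa^2d\mu.
$$
In the second term we write $v-\psi=(v-y)+g$ and apply Lemma 2.1(i) to $g$. By (F2), $q$ vanishes on $\{w_\mu=0\}$. Hence
$$
\liminf_n\int(v-\psi)\,d\xi_n\ge\int(v-\psi)\,d\xi\ge-\int q\,d\xi=-\int q\kappa\,d\mu.
$$
Since $\kappa^2-2q\kappa\ge-q^2$, we obtain $\limsup_nJ(v_n)\le J(v)+\int q^2d\mu$. Taking the infimum over $v$ gives $\limsup_nJ(v_n)\le m^-$. Together with (5.1) and Lemma 5.1(i), this proves $\ell^2\ge m^+-m^-$.

"$\le$": We may assume $m^+<\infty$. Let $y\in K$ and $g:=y-\psi$ satisfy $b:=\int g^2d\mu<\infty$. Take $E_n$ and $y_n$ from Lemma 4.3, and put $v_n:=S_{E_n}(u)$. Along a subsequence, $v_n\rightharpoonup\bar v$. By Lemma 5.1(ii),
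$$
\rho^2\le\limsup_nJ(y_n)-\liminf_nJ(v_n)\le J(y)+b-\liminf_nJ(v_n).\tag{5.2}
$$

To estimate the last term, let $\phi\in V$ with $0\le\phi\le g$, and set $e_n:=(y-y_n-\phi)^+$. Then $e_n\rightharpoonup0$, and Lemma 4.1(i), applied to $y-y_n$, gives
$$
\limsup_n\|e_n\|^2\le b-\int\phi^2d\mu.
$$
On $E_n$ we have $v_n\ge\psi$ and $e_n=g-\phi$, so $v_n+e_n\ge y-\phi$ there. Thus the weakly null sequence $(v_n-\bar v+e_n)^+$ dominates $(y-\phi-\bar v)^+$ on $E_n$. Since $y-\phi\ge\psi$, a second application of Lemma 4.1(i) yields
$$
\|(\psi-\bar v)^+\|_{L^2_\mu}\le\|(y-\phi-\bar v)^+\|_{L^2_\mu}\le\liminf_n\|v_n-\bar v\|+\Big(b-\int\phi^2d\mu\Big)^{1/2}.
$$
The last term tends to zero as $\phi$ increases to $g$. Consequently,
$$
\liminf_nJ(v_n)=J(\bar v)+\liminf_n\|v_n-\bar v\|^2\ge m^-.
$$
We insert this into (5.2) and take the infimum over $y$. ∎

Two special cases give familiar quantities.

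- For $\psi=-1$ and $u=0$ we have $m^-=0$. By truncation, $\rho^2=\inf_{v\in V}\{\|v\|^2+\int(1-v)^2d\mu\}$, which is the $\mu$-capacity of $\Omega$.
- For $\psi=0$ and $u=-1$ we have $m^+=0$, and $m^-$ is attained at $-w_\mu$. This gives the torsional rigidity
$$
\rho(-1,\mu)^2=\int_\Omega w_\mu\,dx.\tag{5.3}
$$

Combining Theorems 3.2 and 5.2, we reach our main result.

**Theorem 5.3.** Let $u\in V^*$ and $r\ge0$, and put
$$
X_r:=\{\mu\in\mathcal M_0: m^+(u,\mu)-m^-(u,\mu)\le r^2\}.
$$
Then $X_r$ is compact, $\partial_rS(u)=\{L_P:P(X_r)=1\}$, and
$$
\operatorname{ext}\partial_rS(u)=\partial_rS(u)\cap\{L_\mu:\mu\in\mathcal M_0\}=\{L_\mu:\mu\in X_r\}.
$$
In particular, $\operatorname{ext}\partial_CS(u)=\partial_B^{sw}S(u)$. The set $\partial_B^{sw}S(u)$ is convex if and only if $u\in D_S$.

*Proof.* Let $Y_s$ be the closure in $\mathcal M_0$ of $\{\infty_{A(\tilde u)}:\tilde u\in D_S,\ \|\tilde u-u\|<s\}$. By a diagonal argument and Theorem 5.2,
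$$
\bigcap_{s>r}Y_s=\{\mu:\rho(u,\mu)\le r\}=X_r.
$$
Thus $X_r$ is compact. For $r=0$ we also obtain $\partial_B^{sw}S(u)=\{L_\mu:\mu\in X_0\}$.

For compact $Y\subset\mathcal M_0$, the probability measures on $Y$ form a compact set in which the finitely supported ones are dense. Hence the closed convex hull of $\{L_\nu:\nu\in Y\}$ is the compact set $\{L_P:P(Y)=1\}$. This shows $L_P\in\partial_rS(u)$ whenever $P(X_r)=1$.

Conversely, let $L\in\partial_rS(u)$. Then $L=L_{P_k}$ with $P_k(Y_{r+1/k})=1$. Any cluster point $P$ of this sequence satisfies $L_P=L$ and $P(Y_s)=1$ for all $s>r$. Hence $P(X_r)=1$.

If $L_\mu\in\partial_rS(u)$, this representation and Theorem 3.2 give $\mu\in X_r$. If $\mu\in X_r$ and $L_\mu=\frac12(L_{P_1}+L_{P_2})$, then Theorem 3.2 shows that $\frac12(P_1+P_2)$ is the Dirac measure at $\mu$. So are $P_1$ and $P_2$, and thus $L_\mu$ is extreme. By Milman's converse of the Krein–Milman theorem [Phelps 2001], every extreme point lies in the compact generating set $\{L_\mu:\mu\in X_r\}$.

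Finally, a set of extreme points is convex only if it has at most one element. By (F5)–(F7), $\partial_B^{sw}S(u)$ is a singleton exactly for $u\in D_S$. ∎

For $r=0$, the equality $m^+=m^-$ reduces to the two conditions in (F7), in agreement with [RW, Theorem 5.6]. They are necessary by (F7). Conversely, the first gives $m^+\le J_u(S(u))$. The second forces $v\ge\psi$ on $A_s(u)$ for every competitor of finite energy in $m^-$. Since the multiplier is concentrated there, $m^-\ge J_u(S(u))$.

## 6 Penalization and stationarity

For $c>0$, let $y_c\in V$ solve the penalized equation
$$
-\Delta y_c=u+c\,(\psi-y_c)^+.
$$
Its usual linearization is $L_{\mu_c}$ with $\mu_c:=c\,1_{\{y_c<\psi\}}\,dx$. The limits of such operators as $c\to\infty$ are studied in [Alphonse, Wachsmuth 2024]. Theorem 5.3 gives information for each fixed $c$.

**Corollary 6.1.** Let $\psi\in H^1(\Omega)$ and $f:=-\Delta\psi-u\in L^2(\Omega)$. Then
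$$
L_{\mu_c}\in\operatorname{ext}\partial_rS(u)\qquad\text{for all }r\ge c^{-1/2}\|f^+\|_{L^2}.
$$
Neither the exponent nor the constant can be improved in general, even for mere membership in $\partial_rS(u)$.

*Proof.* The function $q:=(\psi-y_c)^+$ lies in $H^1(\Omega)$ and satisfies $0\le q\le(S(u)-y_c)^+$. Hence $q\in V$. Testing the penalized equation with $q$ gives the standard identity
$$
\|q\|^2+c\|q\|_{L^2}^2=\int fq\,dx.
$$
So $\|q\|_{L^2}\le\|f^+\|_{L^2}/c$, and both sides are at most $\|f^+\|_{L^2}^2/c$.

The state $y_c$ solves the Euler equation of the convex problem defining $m^-(u,\mu_c)$. Thus $m^-=J_u(y_c)+c\|q\|_{L^2}^2$. The function $y_c+q\in K$ equals $\psi$ almost everywhere with respect to $\mu_c$. Therefore,
$$
m^+\le J_u(y_c+q)=J_u(y_c)+2c\|q\|_{L^2}^2+\|q\|^2.
$$
Hence $m^+-m^-\le\|f^+\|_{L^2}^2/c$, and Theorem 5.3 applies.

For $\psi=0$ and $u=-1$ we have $\mu_c=c\,dx$. By (5.3),
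$$
c\,\rho(u,\mu_c)^2=\int_\Omega c\,(-\Delta+c)^{-1}1\,dx\to|\Omega|=\|f^+\|_{L^2}^2.
$$
By Theorem 5.3, $L_{\mu_c}\notin\partial_rS(u)$ for $r<\rho(u,\mu_c)$. ∎

Stationarity conditions apply a generalized derivative to a single vector. The difference between $\partial_B^{sw}S(u)$ and $\partial_CS(u)$ could conceivably disappear under this operation. It remains visible at every point of nondifferentiability.

**Proposition 6.2.** If $u\notin D_S$, there are $L\in\partial_CS(u)$ and $h\in C_c^\infty(\Omega)$ with $Lh\notin\partial_B^{sw}S(u)h$.

*Proof.* Put $T:=L_{\infty_{A_s(u)}}$ and $L:=\frac12(T+L_{\infty_{A(u)}})$. By (F6), $L\in\partial_CS(u)$.

By (F5), some compact subset of $A(u)\setminus A_s(u)$ carries a nonzero $\sigma\in V_+^*$. From (F3) we get $\langle\sigma,T1\rangle>0$, and hence $\langle\sigma,T\sigma\rangle=\|T\sigma\|^2>0$. Split $\sigma$ into its restrictions $\sigma_i$ to finitely many disjoint sets of diameter at most $\delta$. Then
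$$
\sum_i\langle\sigma_i,T\sigma_i\rangle\le\sum_i\|\sigma_i\|^2\le\omega_\sigma(\delta).
$$
For small $\delta$, (2.2) shows that two different pieces satisfy $\langle\sigma_2,T\sigma_1\rangle>0$. By inner regularity and (2.1), we may assume that they have disjoint compact supports. Choose $\varepsilon>0$ such that $h:=\sigma_1-\varepsilon\sigma_2$ satisfies $\langle\sigma_2,Th\rangle>0$.

Since $h$ is concentrated on $A(u)$, we have $p:=Lh=\frac12Th$. Suppose that $p=L_\mu h$ with $L_\mu\in\partial_B^{sw}S(u)$. By (F7), every $v\in V\cap L^2_\mu$ vanishes on $A_s(u)$. Comparing the equations for $L_\mu h$ and $Th$ gives
$$
\int pv\,d\mu=\tfrac12\langle h,v\rangle\qquad\text{for all }v\in V\cap L^2_\mu.
$$
Take $v=\varphi p^+$, where $0\le\varphi\in C_c^\infty(\Omega)$ is zero on $\operatorname{supp}\sigma_1$ and one on $\operatorname{supp}\sigma_2$. The left-hand side is nonnegative, whereas the right-hand side is $-\frac\varepsilon2\int p^+d\sigma_2<0$. This is a contradiction.

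Thus $Lh$ has positive distance from the weakly compact set $\partial_B^{sw}S(u)h$. This distance is Lipschitz continuous in $h\in V^*$, so it stays positive for some $h\in C_c^\infty(\Omega)$. ∎

Now let $u\in L^2(\Omega)\setminus D_S$ and consider the objective $j(y,\tilde u):=\int_\Omega(hy-(Lh)\tilde u)\,dx$. The equation $\tilde L^*j_y+j_{\tilde u}=0$ holds for some $\tilde L\in\partial_CS(u)$, but for no $\tilde L\in\partial_B^{sw}S(u)$. The strong-weak stationarity system of [RW, Section 7] is therefore strictly stronger than its counterpart with Clarke's Jacobian.

## 7 Conclusion

In dimension $d\ge2$, the relaxed Dirichlet operators cannot be obtained from one another by averaging. The strong-weak generalized derivative of the obstacle problem is therefore recovered from Clarke's Jacobian as its set of extreme points. An operator $L_\mu$ enters the Goldstein enlargements exactly at the radius $(m^+-m^-)^{1/2}$, and it is an extreme point for this and all larger radii. The remaining elements of these sets are described here only as averages. We do not have an intrinsic test for membership of a general operator.

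## References

Alphonse, A., Wachsmuth, G. (2024). Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029.

Christof, C., Clason, C., Meyer, C., Walther, S. (2018). Optimal control of a non-smooth semilinear elliptic equation. *Math. Control Relat. Fields* 8, 247–276.

Christof, C., Wachsmuth, G. (2023). Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems. arXiv:2308.15289.

Cioranescu, D., Murat, F. (1997). A strange term coming from nowhere. In: *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 45–93.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Dal Maso, G. (1987). Γ-convergence and μ-capacities. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)* 14, 423–464.

Dal Maso, G., Garroni, A. (1994). New results on the asymptotic behavior of Dirichlet problems in perforated domains. *Math. Models Methods Appl. Sci.* 4, 373–407.

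Dal Maso, G., Malusa, A. (1995). Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains. *Proc. Roy. Soc. Edinburgh Sect. A* 125, 99–114.

Dal Maso, G., Mosco, U. (1987). Wiener's criterion and Γ-convergence. *Appl. Math. Optim.* 15, 15–63.

Fukushima, M., Oshima, Y., Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter.

Goldstein, A. A. (1977). Optimization of Lipschitz continuous functions. *Math. Programming* 13, 14–22.

Papanicolaou, G. C., Varadhan, S. R. S. (1980). Diffusion in regions with many small holes. In: *Stochastic Differential Systems*. Springer, 190–206.

Phelps, R. R. (2001). *Lectures on Choquet's Theorem*, 2nd ed. Springer.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V.

Rauls, A.-T., Ulbrich, S. (2020). On the characterization of generalized derivatives for the solution operator of the bilateral obstacle problem. arXiv:2008.04358.

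[RW] Rauls, A.-T., Wachsmuth, G. (2018). Generalized derivatives for the solution operator of the obstacle problem. arXiv:1806.05052.

Thibault, L. (1982). On generalized differentials and subdifferentials of Lipschitz vector-valued functions. *Nonlinear Anal.* 6, 1037–1053.
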